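\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}
\title{Stratifying on Treatment Status: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hahn, Ham, Ridder and Sheng obtained the influence functions of four treatment effect estimators for samples stratified by treatment status. We derive all four from one exact identity. The proof differentiates no regression function and needs no theory of generated regressors.
\end{abstract}

\section{Introduction}

When a treatment is rare, it is natural to sample treated units at a higher rate than controls. The sample then has the right distribution within each group, but mixes the groups in the wrong proportions. The classical remedy is to reweight the observations \citep{ML}. Reweighting is generally needed for the average treatment effect (ATE), though not for the average treatment effect on the treated (ATT) \citep{HT,SY}.

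\citet{HHRS}, henceforth HHRS, study two estimators of each parameter. One regresses the outcome on the covariates, and the other regresses it on a nonparametric estimate of the propensity score. Their main result, Propositions 1--4, gives the influence functions and asymptotic variances, and shows that the choice of regressor makes no difference.

Their proof accounts for the estimation steps one at a time. Two lemmas find the adjustments for the outcome regressions by the path-derivative method of \citet{Newey}. Two more find the adjustments for the estimated propensity score from \citet[Theorem 7]{HR}. This second part is the hard one: perturbing the score changes both the conditioning variable of a regression and the point at which the regression is evaluated. Only after the adjustments are summed do the terms specific to the propensity score cancel.

We avoid computing these terms. The inverse probability weight depends on the covariates only through the propensity score, so it can be moved inside a regression on either regressor. This removes the fitted regression from the limit of the estimator, under a perturbed distribution as well as under the true one. What remains is an exact formula for the limit, from which the path derivative can be read off.

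Our contribution is this proof; the propositions are those of HHRS. A single argument, Lemmas \ref{lem:identity} and \ref{lem:influence} in the Appendix, covers both parameters, both regressors, and a known or estimated sample fraction treated. It rests on iterated expectations and Bayes' rule, and replaces the four lemmas of HHRS together with the theorem of Hahn and Ridder. It requires no smoothness of the regression on the score, and the score need not be bounded away from zero and one.

The ingredients are well known. \citet{Newey} showed that an influence function depends only on the limit of the estimator. \citet{RR} showed that adjusting for the score and adjusting for the covariates identify the same effects. Our identity is a form of the double robustness of augmented inverse probability weighting \citep{RRZ,SRR}. We have not seen them combined to dispense with the generated-regressor calculation.\footnote{For regression on the covariates under random sampling, the formulas go back to \citet{Hahn}. The closest short derivation is the von Mises expansion in \citet[Section 3.2]{Kennedy}, whose remainder is a product of the changes in the regression and in the inverse score; see also \citet{RSR}. We pair the perturbed weight with the unperturbed regression, which leaves no remainder and no change in a regression to control. \citet{CKB} pass from orthogonal moments to path derivatives under differentiability conditions, using the same standard linear paths as we do. \citet{MRS} and \citet{EP} develop general theories of generated regressors, which, like that of \citet{HR}, apply far beyond the propensity score. \citet{SY} give efficiency bounds and efficient weighting estimators under treatment-based sampling.}

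\section{Unconfounded Treatment}

We keep the notation of HHRS. In the population $P$, the potential outcomes $(Y_0,Y_1)$ are integrable and independent of the binary treatment $D$ given $X$. We observe $W\equiv(Y,D,X)$, where $Y\equiv Y_D$. The data $W_1,\dots,W_n$ are independent draws from a distribution $P^*$ that agrees with $P$ conditionally on $D$. The probability of treatment is $\pi\in(0,1)$ under $P$ and $\pi^*\in(0,1)$ under $P^*$, and the corresponding expectations are $E$ and $E^*$. Put
\[
r(D,q)\equiv D\frac{\pi}{q}+(1-D)\frac{1-\pi}{1-q}.
\]
For any integrable function $\varphi$ of the data, conditioning on $D$ gives
\begin{equation}
E^*[r(D,\pi^*)\varphi]=\pi E[\varphi|D=1]+(1-\pi)E[\varphi|D=0]=E[\varphi].
\label{reweight}
\end{equation}

Write $\pi^*(X)\equiv E^*[D|X]$ for the propensity score in the sample, and let
\[
\beta_d(X)\equiv E^*[Y|D=d,X],\qquad \beta(X)\equiv\beta_1(X)-\beta_0(X),\qquad \epsilon\equiv Y-\beta_D(X),
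\]
and $\sigma_d^2(X)\equiv E^*[\epsilon^2|D=d,X]$. By unconfoundedness, $\beta_d(X)=E[Y_d|X]$ wherever $D=d$ has positive conditional probability. A conditional mean given $D=d$ is set to zero where that probability vanishes, and $0/0\equiv0$.

\subsection{Average Treatment Effect (ATE)}

For $\beta\equiv E[Y_1-Y_0]$ we take $\pi$ to be known and assume $0<\pi^*(X)<1$. Then $\beta=E[\beta(X)]$, and (\ref{reweight}) gives
\begin{equation}
\beta=E^*[r(D,\pi^*)\beta(X)].
\label{ATE}
\end{equation}

\subsection{Average Treatment Effect on the Treated (ATT)}

For $\gamma\equiv E[Y_1-Y_0|D=1]$ we need only $\pi^*(X)<1$, and $\pi$ may be unknown. Since $\gamma=E[\beta(X)|D=1]$, and $P$ and $P^*$ agree given $D=1$,
\begin{equation}
\gamma=E^*\left[\frac{D}{\pi^*}\beta(X)\right].
\label{ATT}
\end{equation}

\subsection{Asymptotic Distribution}

HHRS leave the nonparametric regression methods unspecified and derive their results in the framework of \citet{Newey}. We work in the same framework, which we now spell out.

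The \emph{limit} $\tau(Q)$ of an estimator $\hat\tau$ under a distribution $Q$ is the solution of its moment conditions under $Q$. It is obtained by replacing every sample average by a $Q$-expectation and every fitted regression, including the propensity score, by the conditional mean under $Q$. Known constants stay fixed. For a bounded function $S(W)$ with $E^*[S]=0$, consider the path
\begin{equation}
dP_\theta=(1+\theta S)\,dP^*,\qquad\theta\text{ near }0.
\label{path}
\end{equation}
The \emph{influence function} is the function $\psi(W)$ with $E^*[\psi]=0$ and
\begin{equation}
\left.\frac{d\tau(P_\theta)}{d\theta}\right|_{\theta=0}=E^*[\psi S]\qquad\text{for every such }S.
\label{def}
\end{equation}
There is at most one, up to null sets. The \emph{asymptotic variance} is $E^*[\psi^2]$, which we take to be finite. The names are justified by Newey's theorem that a regular, asymptotically linear estimator satisfies
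\begin{equation}
\sqrt n\,(\hat\tau-\tau(P^*))=\frac1{\sqrt n}\sum_{i=1}^n\psi(W_i)+o_p(1)\ \xrightarrow{d}\ N(0,E^*[\psi^2]).
\label{linear}
\end{equation}
For completeness, Lemma \ref{lem:Newey} states and proves this theorem. Like HHRS, we do not verify its hypotheses for particular kernel or series methods. They play no part in the proof of (\ref{def}).

\subsubsection{ATE Estimators}

Let $\hat\pi(\cdot)$ be a nonparametric regression of $D$ on $X$. Within the group $D=d$, let $\hat\beta_d(\cdot)$ and $\hat\delta_d(\cdot)$ be nonparametric regressions of $Y$ on $X$ and on $\hat\pi(X)$, respectively. The two estimators of HHRS are
\begin{align*}
\hat\beta&\equiv\frac1n\sum_{i=1}^n r(D_i,\pi^*)\bigl(\hat\beta_1(X_i)-\hat\beta_0(X_i)\bigr),\\
\hat\beta_{PS}&\equiv\frac1n\sum_{i=1}^n r(D_i,\pi^*)\bigl(\hat\delta_1(\hat\pi(X_i))-\hat\delta_0(\hat\pi(X_i))\bigr).
\end{align*}
An unknown $\pi^*$ is replaced by $\bar D\equiv n^{-1}\sum_iD_i$. Let
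\[
w(X)\equiv E^*[r(D,\pi^*)|X]=\pi^*(X)\frac{\pi}{\pi^*}+(1-\pi^*(X))\frac{1-\pi}{1-\pi^*}.
\]

\begin{proposition}
\label{prop:ATE}
With $\pi^*$ known, $\hat\beta$ has influence function
\begin{equation}
r(D,\pi^*)\beta(X)-\beta+w(X)\left(\frac{D(Y-\beta_1(X))}{\pi^*(X)}-\frac{(1-D)(Y-\beta_0(X))}{1-\pi^*(X)}\right).
\label{ATE-infl}
\end{equation}
Replacing $\pi^*$ by $\bar D$ adds the term
\begin{equation}
E^*\left[\left(-\pi^*(X)\frac{\pi}{(\pi^*)^2}+(1-\pi^*(X))\frac{1-\pi}{(1-\pi^*)^2}\right)\beta(X)\right](D-\pi^*).
\label{ATE-adjust}
\end{equation}
\end{proposition}

\begin{proposition}
\label{prop:ATE-PS}
Both statements of Proposition \ref{prop:ATE} hold for $\hat\beta_{PS}$.
\end{proposition}

In particular, with $\pi^*$ known the two estimators have asymptotic variance
\begin{equation}
E^*\left[\bigl(r(D,\pi^*)\beta(X)-\beta\bigr)^2+\frac{w(X)^2\sigma_1^2(X)}{\pi^*(X)}+\frac{w(X)^2\sigma_0^2(X)}{1-\pi^*(X)}\right].
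\label{ATE-var}
\end{equation}

\subsubsection{ATT Estimators}

The ATT estimators of HHRS use neither $\pi$ nor $\pi^*$:
\[
\hat\gamma\equiv\frac1{n\bar D}\sum_{i=1}^nD_i\bigl(Y_i-\hat\beta_0(X_i)\bigr),\qquad
\hat\gamma_{PS}\equiv\frac1{n\bar D}\sum_{i=1}^nD_i\bigl(Y_i-\hat\delta_0(\hat\pi(X_i))\bigr).
\]

\begin{proposition}
\label{prop:ATT}
The estimator $\hat\gamma$ has influence function
\begin{equation}
\frac{D(\beta(X)-\gamma)}{\pi^*}+\frac1{\pi^*}\left(D-\frac{(1-D)\pi^*(X)}{1-\pi^*(X)}\right)\epsilon
\label{ATT-infl}
\end{equation}
and asymptotic variance
\begin{equation}
\frac1{(\pi^*)^2}E^*\left[\pi^*(X)(\beta(X)-\gamma)^2+\pi^*(X)\sigma_1^2(X)+\frac{\pi^*(X)^2\sigma_0^2(X)}{1-\pi^*(X)}\right].
\label{ATT-var}
\end{equation}
\end{proposition}

\begin{proposition}
\label{prop:ATT-PS}
Both statements of Proposition \ref{prop:ATT} hold for $\hat\gamma_{PS}$.
\end{proposition}

\section{Endogenous Treatment}

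The remaining proposition of HHRS concerns an endogenous treatment with a binary instrument $Z$, where $P$ and $P^*$ share the distribution of $(Y,Z)$ given $D$. Their proof is already elementary, and we include it only to complete the list.

\begin{proposition}
\label{prop:weighting}
Every integrable $\varphi(Y,Z,D)$ satisfies $E[\varphi]=E^*[r(D,\pi^*)\varphi]$.
\end{proposition}

The population Wald ratio is the slope $b_1$ that solves $E[(1,Z)'(Y-b_0-b_1D)]=0$. It can therefore be recovered from the stratified sample by weighting these two moments by $r(D,\pi^*)$.

\section{Conclusion}

Regression on the covariates and regression on the estimated propensity score have the same influence function because they have the same limit along every path. That limit can be written with the outcome regression held at its true value. Stratification and the choice between ATE and ATT then enter only through a weight on the two treatment groups.

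\appendix
\section{Appendix}

\subsection{Useful Lemmas}

We first write all the limits in one form. Define the nonnegative weight
\[
a(D,q)\equiv
\begin{cases}
r(D,\pi^*)&\text{for the ATE with $\pi^*$ known},\\
r(D,q)&\text{for the ATE with $\pi^*$ estimated},\\
D/q&\text{for the ATT}.
\end{cases}
\]
For a distribution $Q$ with $q_Q\equiv E_Q[D]\in(0,1)$, let $a_Q\equiv a(D,q_Q)$ and $p_Q\equiv E_Q[D|X]$. Let the regressor $V_Q$ be either $X$ or $p_Q$, and let $m_d\equiv E_Q[Y|D=d,V_Q]$, which in both cases is a function of $X$. Each of the estimators has limit
\begin{equation}
\tau(Q)=E_Q[a_Q(m_1-m_0)],
\label{limit}
\end{equation}
where for the ATT we use $E_Q[DY]=E_Q[Dm_1]$. Finally, put
\begin{gather*}
w_Q\equiv E_Q[a_Q|X]=a(1,q_Q)p_Q+a(0,q_Q)(1-p_Q),\\
\alpha_Q\equiv w_Q\left(\frac{D}{p_Q}-\frac{1-D}{1-p_Q}\right),\qquad
\phi_Q\equiv a_Q\beta(X)+\alpha_Q\epsilon .
\end{gather*}
In $\phi_Q$, the functions $\beta(X)$ and $\epsilon=Y-\beta_D(X)$ are those of $P^*$ and do not vary with $Q$. We use the subscript $\theta$ when $Q=P_\theta$, and write $a^*,w^*,\alpha^*,\phi^*$ when $Q=P^*$.

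\begin{lemma}
\label{lem:identity}
Suppose that $0<p_Q<1$ wherever $w_Q>0$, and that $Y$, $\alpha_QY$ and $\alpha_Q\beta_D(X)$ are $Q$-integrable. Then $\tau(Q)=E_Q[\phi_Q]$ for both choices of $V_Q$.
\end{lemma}

\begin{lemma}
\label{lem:influence}
For both choices of $V_Q$, we have $\tau(P^*)=E^*[a^*\beta(X)]$, and (\ref{def}) holds with
\begin{equation}
\psi=a^*\beta(X)-\tau(P^*)+\alpha^*\epsilon+c\,(D-\pi^*),\qquad
c\equiv E^*\left[\frac{\partial a}{\partial q}(D,\pi^*)\,\beta(X)\right].
\label{master}
\end{equation}
\end{lemma}

The third lemma is a version of \citet[Theorem 2.1]{Newey}. It is not specific to treatment effects and serves only to pass from (\ref{def}) to (\ref{linear}).

\begin{lemma}
\label{lem:Newey}
Let $\psi$ have mean zero and finite variance and satisfy (\ref{def}). Suppose that $\hat\tau$ is
\begin{enumerate}
\item[(i)] asymptotically linear: $\sqrt n(\hat\tau-\tau(P^*))=n^{-1/2}\sum_i\chi(W_i)+o_p(1)$ under $P^*$, for some $\chi$ with mean zero and finite variance; and
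\item[(ii)] regular: $\sqrt n(\hat\tau-\tau(P_\theta))$, with data drawn from $P_\theta$, has the same limit distribution for $\theta=n^{-1/2}$ as for $\theta=0$. This is required for a set of paths (\ref{path}) whose scores $S$ span a dense subspace of the mean-zero functions in $L^2(P^*)$.
\end{enumerate}
Then $\chi=\psi$ almost surely, so that (\ref{linear}) holds.
\end{lemma}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Let $h_0,h_1$ be functions of $X$ such that $\alpha_Qh_D$ is integrable. Conditioning on $X$ shows that $E_Q[a_Q(|h_1|+|h_0|)]=E_Q|\alpha_Qh_D|<\infty$ and that
\[
E_Q[a_Q(h_1-h_0)]=E_Q[w_Q(h_1-h_0)]=E_Q[\alpha_Qh_D].
\]
The weight $\alpha_Q$ is a function of $(D,p_Q)$, and so of $(D,V_Q)$ for both choices of $V_Q$. Hence $\alpha_Qm_D=E_Q[\alpha_QY|D,V_Q]$, which is integrable with mean $E_Q[\alpha_QY]$. Taking $h_d=m_d-\beta_d(X)$ and using (\ref{limit}), we obtain
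\[
\tau(Q)-E_Q[a_Q\beta(X)]=E_Q[\alpha_Q(m_D-\beta_D(X))]=E_Q[\alpha_Q\epsilon],
\]
as claimed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:influence}]
We first check that Lemma \ref{lem:identity} applies along (\ref{path}). We have
\[
q_\theta=\pi^*+\theta E^*[DS],\qquad
P_\theta(D=d|X)=\frac{E^*[1\{D=d\}(1+\theta S)|X]}{E^*[1+\theta S|X]}.
\]
As $S$ is bounded, each of $p_\theta$, $1-p_\theta$ and $a(d,q_\theta)$ equals its value at $\theta=0$ times a factor $1+O(\theta)$, uniformly in the data. These quantities are nonnegative, so the same is true of $w_\theta$, and hence of $\alpha_\theta$. By Jensen's inequality and unconfoundedness,
\[
E^*|a^*\beta(X)|\le E^*|\alpha^*\beta_D(X)|\le E^*|\alpha^*Y|
=E^*\bigl[w^*\,E[\,|Y_1|+|Y_0|\mid X]\bigr],
\]
which is finite because $w^*$ and $dP^*/dP$ are bounded. So Lemma \ref{lem:identity} applies to $P_\theta$ for small $\theta$, and $E^*|\phi_\theta-\phi^*|=O(\theta)$.

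Now $E^*[\alpha_\theta\epsilon]=0$ for every such $\theta$, because $\alpha_\theta$ is a function of $(D,X)$ and $E^*[\epsilon|D,X]=0$. Therefore
\begin{equation}
\tau(P_\theta)=E^*[\phi_\theta(1+\theta S)]=E^*[a(D,q_\theta)\beta(X)]+\theta E^*[\phi_\theta S].
\label{exact}
\end{equation}
Setting $\theta=0$ gives $\tau(P^*)=E^*[a^*\beta(X)]$, and so $E^*[\psi]=0$. The first term on the right of (\ref{exact}) is a fixed linear combination of the two numbers $a(0,q_\theta)$ and $a(1,q_\theta)$, and its derivative at zero is $cE^*[DS]$. The second term is $\theta E^*[\phi^*S]+O(\theta^2)$. The derivative of $\tau(P_\theta)$ at zero is thus $E^*[(\phi^*+cD)S]$, which equals $E^*[\psi S]$ since $E^*[S]=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Newey}]
Fix a path as in (ii) and let $\theta=n^{-1/2}$. Under $P^*$, the likelihood ratio $\prod_i(1+\theta S(W_i))$ has second moment $(1+E^*[S^2]/n)^n\le\exp E^*[S^2]$. By the Cauchy--Schwarz inequality, the remainder in (i) is then $o_p(1)$ under $P_\theta$ as well. Since $E_\theta[\chi]=\theta E^*[\chi S]$, (i) and (\ref{def}) give, under $P_\theta$,
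\[
\sqrt n(\hat\tau-\tau(P_\theta))=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\chi(W_i)-E_\theta[\chi]\bigr)+E^*[(\chi-\psi)S]+o_p(1).
\]
Because $dP_\theta/dP^*\to1$ uniformly, Lindeberg's theorem shows that the first term converges to $N(0,E^*[\chi^2])$. This is also the limit for $\theta=0$. So (ii) forces $E^*[(\chi-\psi)S]=0$ for a set of scores with dense span, and $\chi=\psi$.
\end{proof}

\subsection{Proofs of the Propositions}

By Lemma \ref{lem:influence}, (\ref{ATE}) and (\ref{ATT}), $\tau(P^*)$ equals $\beta$ for the ATE estimators and $\gamma$ for the ATT estimators. It remains to substitute the three weights into (\ref{master}), which does not depend on the regressor. For the variances, $\alpha^*\epsilon$ has mean zero given $(D,X)$, while $\psi-\alpha^*\epsilon$ is a function of $(D,X)$, so
\begin{equation}
E^*[\psi^2]=E^*\left[(\psi-\alpha^*\epsilon)^2+\frac{(w^*)^2\sigma_1^2(X)}{\pi^*(X)}+\frac{(w^*)^2\sigma_0^2(X)}{1-\pi^*(X)}\right].
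\label{var}
\end{equation}

\begin{proof}[Proof of Propositions \ref{prop:ATE} and \ref{prop:ATE-PS}]
Here $a^*=r(D,\pi^*)$ and $w^*=w(X)$. If $\pi^*$ is known, $a$ does not depend on $q$. Then $c=0$, (\ref{master}) is (\ref{ATE-infl}), and (\ref{var}) is (\ref{ATE-var}). If $\pi^*$ is estimated,
\[
\frac{\partial a}{\partial q}(D,\pi^*)=-D\frac{\pi}{(\pi^*)^2}+(1-D)\frac{1-\pi}{(1-\pi^*)^2},
\]
and conditioning on $X$ in the definition of $c$ shows that $c\,(D-\pi^*)$ is (\ref{ATE-adjust}).
\end{proof}

\begin{proof}[Proof of Propositions \ref{prop:ATT} and \ref{prop:ATT-PS}]
Here $a^*=D/\pi^*$, $w^*=\pi^*(X)/\pi^*$, and $c=-E^*[D\beta(X)]/(\pi^*)^2=-\gamma/\pi^*$. Thus $-\gamma+c\,(D-\pi^*)=-D\gamma/\pi^*$, so (\ref{master}) is (\ref{ATT-infl}) and (\ref{var}) is (\ref{ATT-var}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weighting}]
This is (\ref{reweight}), which uses only that $P$ and $P^*$ agree given $D$.
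\end{proof}

\begin{remark}
The paths (\ref{path}) suffice for all of the above, but the argument also covers general regular paths. Let $dP_\theta=L_\theta\,dP^*$, where $L_\theta>0$ and $(\sqrt{L_\theta}-1)/\theta\to S/2$ in $L^2(P^*)$. Suppose that $P_\theta$ meets the conditions of Lemma \ref{lem:identity} and that $E_\theta[\phi_\theta^2]+E^*[\phi_\theta^2]$ is bounded. Then (\ref{exact}) holds with $E^*[\phi_\theta S]$ replaced by
\[
E^*\left[\phi_\theta\bigl(\sqrt{L_\theta}+1\bigr)\cdot\frac{\sqrt{L_\theta}-1}{\theta}\right].
\]
Since $L_\theta\to1$ in $L^1(P^*)$, Bayes' rule gives $p_\theta\to\pi^*(X)$ in probability. So $\phi_\theta(\sqrt{L_\theta}+1)\to2\phi^*$ in probability, and also weakly in $L^2(P^*)$ because it is bounded there. The display therefore tends to $E^*[\phi^*S]$. The same step with $D$ in place of $\phi_\theta$ gives $(q_\theta-\pi^*)/\theta\to E^*[DS]$, and the derivative of $\tau(P_\theta)$ at zero is again $E^*[\psi S]$.
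\end{remark}

\end{document}
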